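# Optimal Circuit Cost of High-Precision Fidelity Estimation with Pauli Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common randomized measurements based on global Clifford circuits estimate the infidelity $\epsilon$ to a known pure state, with fixed relative error, using $\mathcal O(1/\epsilon)$ circuits in general and $\mathcal O(1)$ circuits under Pauli noise. Here we determine how much of this performance survives when every qubit is measured in a Pauli basis. The settings may depend on the target and on earlier data, and each may be repeated without limit. For relative error $r$ and failure probability $\delta$, the worst-case number of settings is $\Theta(\Lambda)$ with $\Lambda=\ln(1/\delta)/(r^2\epsilon)$, provided that the qubit number $n$ exceeds a constant times $\ln\Lambda$. In this regime direct fidelity estimation is optimal, although it keeps only one parity of each outcome. Under Pauli noise, with $r$ and $\delta$ fixed, the worst-case number is $\Theta(\min\{n,1/\epsilon\})$, so a constant circuit cost is impossible. The lower bounds rest on target states in which noise can flip many signs, while the exact outcome distribution of any setting depends on only a constant number of them. The upper bounds concern settings and may use exponentially many repetitions.

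---

*Introduction*—On many quantum platforms it is much cheaper to repeat a measurement than to change it. The number of distinct measurement circuits is then a resource in its own right. Yang, Chen, Li, and Zhu [1] studied this resource for high-precision fidelity estimation (HPFE), in which a small infidelity $\epsilon$ is estimated with multiplicative precision. Combining common randomized measurements (CRM) [2] with Clifford shadows [3], they showed that $\mathcal O(1/\epsilon)$ circuits always suffice and that a constant number suffices under any Pauli channel. Their circuits entangle all qubits. With uniformly random Pauli measurements in their place, they found targets for which the cost of CRM grows exponentially with the qubit number.

That comparison concerns one protocol and leaves the power of Pauli measurements open. Direct fidelity estimation (DFE) [4,5] adapts the settings to the target and needs a number of them that is independent of the system size. Its cost falls further if the noise acts with a known small probability [6]. Moreover, DFE uses one Pauli expectation value per setting, whereas the full readout supplies $2^n$. This surplus has been exploited through grouping [7] and optimized estimators [8], and it provably improves the exponential scaling of the number of copies [9]. One might expect a similar saving in the number of settings. Lower bounds on copies, such as that of Ref. [10], do not exclude this, because unlimited repetition detects any nonzero signal.

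In this paper, we show that no such saving is possible in the worst case on sufficiently many qubits. Target-dependent Pauli settings attain the general circuit bound of Ref. [1], and we prove a lower bound that matches it in the infidelity, the relative error, and the failure probability. Under Pauli noise we obtain the law $\Theta(\min\{n,1/\epsilon\})$ at fixed relative error and confidence. The constant circuit cost of Ref. [1] thus separates global Clifford measurements from every protocol based on Pauli settings. For $\epsilon\le1/n$ the worst-case separation is linear in $n$. To our knowledge, no lower bounds of this strength were known for adaptive, target-dependent settings with full readout.

*High-precision fidelity estimation*—Let $\sigma$ be a known pure state of $n$ qubits, let $d=2^n$, and let $\rho$ be the unknown system state, with infidelity $\epsilon_\rho=1-\operatorname{Tr}(\rho\sigma)$. A *setting* is a string $b\in\{X,Y,Z\}^n$, fixed before a copy of $\rho$ is measured. Qubit $k$ is measured in the eigenbasis of $b_k$, and all $n$ outcomes are recorded.

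A protocol has *circuit cost* $N$ if it uses at most $N$ distinct settings. It may choose them randomly and in light of $\sigma$ and all earlier data. Repetitions and classical computation are unrestricted. It achieves HPFE at scale $\epsilon$ if its output $\hat\epsilon$ satisfies

$$
\Pr\bigl[\,|\hat\epsilon-\epsilon_\rho|\le r\max\{\epsilon,\epsilon_\rho\}\,\bigr]\ge1-\delta \tag{1}
$$

for every admissible $\rho$. Throughout, we assume

$$
0<\epsilon\le\frac1{20},\qquad 0<r\le\frac14,\qquad 0<\delta\le\frac1{16},
\qquad\text{and set}\qquad \Lambda=\frac{\ln(1/\delta)}{r^2\epsilon}. \tag{2}
$$

Denote by $N_{\rm all}$ the optimal circuit cost, maximized over $n$-qubit targets, when every $\rho$ is admissible. Define $N_{\rm Pauli}$ in the same way when $\rho=\sum_Ep(E)E\sigma E$ for an unknown distribution $p$ on Pauli operators. The letters $c$ and $C$ denote positive universal constants.

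*Circuit cost under arbitrary noise*—Our first result determines $N_{\rm all}$ once the qubit number is at least logarithmic in $\Lambda$.

**Theorem 1.** *For all $n\ge1$,*

$$
c\min\{\Lambda,\mathrm e^{cn}\}\le N_{\rm all}\le C\Lambda. \tag{3}
$$

*The lower bound holds even if each setting returns its exact outcome distribution and $\epsilon\le\epsilon_\rho\le14\epsilon$ is promised.*

The new part is the lower bound. The upper bound follows directly from the variance formula of Flammia and Liu [4], which is proportional to the infidelity in the worst case. It has the same order as the general Clifford bound in Theorem 4 of Ref. [1]. The Clifford protocol retains two advantages: its circuits are independent of the target, and its number of repetitions is independent of $d$.

*Circuit cost under Pauli noise*—By Theorem 5 of Ref. [1], $\mathcal O(r^{-2}\ln(1/\delta))$ random Clifford circuits suffice for every pure target and every Pauli channel. Pauli settings obey a different law.

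**Theorem 2.** *For all $n\ge1$,*

$$
c\min\{\Lambda,n\}\le N_{\rm Pauli}\le C\min\Bigl\{\Lambda,\frac{n\ln(1/\delta)}{r^2}\Bigr\}. \tag{4}
$$

*In particular, $N_{\rm Pauli}=\Theta(\min\{n,1/\epsilon\})$ for fixed $r$ and $\delta$. The lower bound holds with exact distributions and the promise in Theorem 1.*

When $n\ge\Lambda$, knowing that the noise is a Pauli channel therefore saves at most a constant factor. The second upper bound in Eq. (4) comes from reweighting DFE toward the Pauli operators that detect the least harmful errors. This is an application of sensitivity sampling [11], in the spirit of cut and code sparsification [12,13]. The upper bounds are proved in Appendix A and the lower bounds in Appendix E.

*Target states that reveal few signs*—Both lower bounds follow from one construction. Consider a *label register* with $M$ distinct computational basis states $|1\rangle,\dots,|M\rangle$. For $x\in\{\pm1\}^M$, let $U_x$ be a unitary on this register with $U_x|i\rangle=x_i|i\rangle$, and put $\bar x=M^{-1}\sum_ix_i$.

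**Theorem 3.** *Suppose $M\ge2$ and $0<\zeta\le1$. There are a pure state $\sigma$ on the label register and $\mathcal O(\ln(M/\zeta))$ further qubits, and a Pauli channel $\mathscr D$ on those further qubits, such that the states $\rho_x=U_x\mathscr D(\sigma)U_x^\dagger$ have two properties.*

1. *For every $x$, we have $|\operatorname{Tr}(\rho_x\sigma)-\bar x^2|\le\zeta$.*
2. *For every setting $b$, there is a set of at most $K=4100$ indices such that the outcome distribution of $\rho_x$ depends only on those entries of $x$.*

Estimating the fidelity thus amounts to estimating $\bar x^2$ while reading $K$ signs per setting. Binary labels occupy $\lceil\log_2M\rceil$ qubits and lead to Theorem 1. For Theorem 2 we use $M$ label qubits and let $|i\rangle$ have a single excitation at position $i$. Then $U_x$ is a product of $Z$ operators, so $\rho_x$ arises from $\sigma$ through a Pauli channel.

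The starting point is a superposition $\sum_i|i\rangle|v_i\rangle$ of random product states. Gupta, He, and O'Donnell used superpositions of this kind to bound the number of copies in certification [10]. Most interference terms are exponentially weak in any given setting, but we need them to vanish exactly.

Call an operator $A$ *invisible* in a setting if $\langle s|A|s\rangle=0$ for every vector $|s\rangle$ of the corresponding product basis, and *visible* otherwise. Invisibility is preserved by taking the adjoint and by tensoring with any operator on other qubits. The following lemma replaces each $|v_i\rangle\langle v_j|$ by a nearby operator that is rarely visible.

**Lemma 1.** *Let $\gamma=1/1600$, $M\ge2$, and $\mathrm e^{\gamma m/2}\ge M^2$. There are $m$-qubit product states $v_1,\dots,v_M$ and vectors $u_{ij}$, for $i\ne j$, with*

$$
\|u_{ij}\|\le1,\qquad\|u_{ij}-v_i\|\le\mathrm e^{-\gamma m/2}, \tag{5}
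$$

*and the following property. Each setting $b$ has a set $T_b$ of fewer than $4000$ indices such that $|u_{ij}\rangle\langle u_{ji}|$ is invisible unless $i,j\in T_b$.*

The correction to $v_i$ depends on its partner $j$, so we cannot simply modify the branches of the superposition. We instead add faint branches that cancel the unwanted interference, and distinguish them by states of an entangled *flag register*. The next lemma ensures that a setting can undo only a few of these cancellations.

**Lemma 2.** *Let $J\ge2$, $t=\lceil2\log_2J\rceil$, and $q=2^{5t}$. There are a stabilizer basis $\{|e_y\rangle:y\in\mathbb F_2^{10t}\}$ of $10t$ qubits, subspaces $H_1,\dots,H_J\subset\mathbb F_2^{10t}$ of size $q$ that meet pairwise only at zero, and characters $\chi_\alpha:H_\alpha\to\{\pm1\}$ such that at most $31$ of the operators*

$$
B_\alpha=\sum_{y\in H_\alpha}\chi_\alpha(y)|e_y\rangle\langle e_y| \tag{6}
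$$

*are visible in any one setting.*

The channel $\mathscr D$ dephases the flag register in this basis. It barely changes the target, because almost all of the target's weight carries the flag $y=0$. The two lemmas and Theorem 3 are proved in Appendices B–D.

*Further consequences*—The same bounds settle several related tasks, as shown in Appendix F.

**Corollary 1.** *The following statements hold for worst-case pure targets.*

1. *Estimating the fidelity to additive error $\eta\le1/80$ takes $\Theta(\eta^{-2}\ln(1/\delta))$ settings if $n\ge C\ln[\eta^{-2}\ln(1/\delta)]$.*
2. *Suppose $\rho=(1-p)\sigma+p\tau$ with known $p\in[20\epsilon,1]$, where $\tau$ is an arbitrary admissible state. Then Eqs. (3) and (4) hold with $\Lambda$ replaced by $p\Lambda$.*
3. *Under Pauli noise and for large $n$, even distinguishing $\epsilon_\rho\le\mathrm e^{-cn}$ from $\epsilon_\rho\ge1/n$ with success probability $2/3$ takes $\Omega(n)$ settings.*
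4. *The lower bounds in Eqs. (3) and (4) remain valid for $n$ fixed modules of any size, when a setting may apply an arbitrary Clifford unitary inside each module before readout.*

The first statement shows that the setting count of DFE is optimal at fixed confidence. The second improves the $\mathcal O(p^2/\epsilon^2)$ count obtained from Ref. [6] to $\mathcal O(p/\epsilon)$ at fixed $r$ and $\delta$, and shows that this is optimal for sufficiently large $n$.

*Summary*—We determined the worst-case circuit cost of HPFE with Pauli measurements. It is $\Theta(\Lambda)$ under arbitrary noise when $n\ge C\ln\Lambda$, and $\Theta(\min\{n,1/\epsilon\})$ under Pauli noise at fixed $r$ and $\delta$. Of the two main circuit bounds in Ref. [1], target-dependent Pauli settings can therefore match the first, cannot improve on it, and cannot attain the second.

Our hard targets are constructed probabilistically, and the constants are far from optimal. Particular targets can be much easier. It remains open to find the exact dependence on $r$ and $\delta$ in Theorem 2 when $n\ll\Lambda$. It is also open whether the lower bounds extend, with unlimited repetition, to arbitrary single-qubit bases or shallow circuits.

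## Appendix A: Proof of the upper bounds

Write $\Xi_\rho(P)=\operatorname{Tr}(\rho P)$ for $P\in\{I,X,Y,Z\}^{\otimes n}$, and put $\epsilon_*=\max\{\epsilon,\epsilon_\rho\}$. Each $P$ can be measured in one setting. Given an unbiased estimator with variance at most $V$, the median of means reaches error $\eta$ with probability at least $1-\delta$ from $\mathcal O((1+V/\eta^2)\ln(1/\delta))$ independent samples (see, e.g., Ref. [3]).

*Arbitrary noise.* As in Ref. [4], sample $P$ with probability $w(P)=\Xi_\sigma(P)^2/d$, and define

$$
Y_P=1-\frac{\Xi_\rho(P)}{\Xi_\sigma(P)}.
$$

Orthogonality of the Pauli operators gives

$$
\mathbb E\,Y_P=\epsilon_\rho,\qquad
\operatorname{Var}Y_P\le\operatorname{Tr}(\rho^2)-(1-\epsilon_\rho)^2\le2\epsilon_\rho. \tag{A1}
$$

Estimating $\Xi_\rho(P)$ from $\lceil1/(\epsilon\,\Xi_\sigma(P)^2)\rceil$ repetitions adds at most $\epsilon$ to the variance. The total variance is at most $3\epsilon_*$, so $\mathcal O(\Lambda)$ settings give error $r\epsilon_*$. The expected number of repetitions per sample is at most $1+d/\epsilon$.

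*Pauli noise.* Write $E\sim P$ when $E$ and $P$ anticommute, and let $h(E)=\sum_{P\sim E}w(P)$. For a Pauli channel we have

$$
Y_P=2\sum_{E\sim P}p(E),\qquad
\epsilon_\rho=2\sum_Ep(E)h(E). \tag{A2}
$$

For nonidentity $P$ with $w(P)>0$, define

$$
\kappa(P)=\min_{E\sim P}h(E)\ge w(P),\qquad
\Gamma=\sum_P\frac{w(P)}{\kappa(P)},
$$

where the sum runs over these $P$.

We claim that $\Gamma\le2n$. Identify Pauli operators, up to phase, with vectors in $\mathbb F_2^{2n}$. Choose a basis greedily, with $E_j$ minimizing $h$ outside the span of $E_1,\dots,E_{j-1}$. Let $j(P)$ be the first index with $E_j\sim P$. Every $E\sim P$ lies outside the span of the basis vectors preceding $E_{j(P)}$, so $\kappa(P)=h(E_{j(P)})$. The operators with $j(P)=j$ have total weight at most $h(E_j)$ and hence contribute at most 1 to $\Gamma$. This proves the claim.

Now sample $P$ with probability $w(P)/[\Gamma\kappa(P)]$ and use the estimator $\Gamma\kappa(P)Y_P$. Its mean is $\epsilon_\rho$, since $Y_P$ vanishes at the identity. By Eq. (A2), it lies in $[0,\Gamma\epsilon_\rho]$, so its variance is at most $\Gamma\epsilon_\rho^2$.

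Using $\lceil\Gamma\kappa(P)^2/(\epsilon^2\Xi_\sigma(P)^2)\rceil$ repetitions adds at most $\Gamma\epsilon^2$. The total variance is at most $4n\epsilon_*^2$, so $\mathcal O(nr^{-2}\ln(1/\delta))$ settings suffice. The expected number of repetitions per sample is at most $1+d/\epsilon^2$. ∎

## Appendix B: Proof of Lemma 1

We use Hoeffding's inequality [14]: the average of $\ell$ independent bits exceeds its mean by $z$ or more with probability at most $\mathrm e^{-2\ell z^2}$, and the same holds for downward deviations.

*The product states.* Fix sets $F_1,\dots,F_M\subseteq\{1,\dots,m\}$ such that

$$
D_{ij}:=F_i\setminus F_j\quad\text{satisfies}\quad|D_{ij}|\ge m/8\qquad(i\ne j).
$$

Such sets exist, since uniformly random sets fail with probability at most $M^2\mathrm e^{-m/32}<1$.

Let $|f\rangle$ have Bloch vector $-(1,1,1)/\sqrt3$. For $a\in\{X,Y,Z\}$, let $|a\rangle$ be the $+1$ eigenvector of $a$. Then

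$$
|\langle a|f\rangle|^2=\frac{1-1/\sqrt3}{2}<0.22. \tag{B1}
$$

The proof depends on this overlap being smaller than $1/3$. For each $j$ and each $k\notin F_j$, choose $a_{jk}\in\{X,Y,Z\}$ independently and uniformly. Qubit $k$ of $v_j$ is $|f\rangle$ if $k\in F_j$, and is $|a_{jk}\rangle$ otherwise.

*The truncation.* Let $\Pi_{ij}$ project onto the eigenspaces of

$$
W_{ij}=\sum_{k\in D_{ij}}|a_{jk}\rangle\langle a_{jk}|_k
$$

with eigenvalue at most $0.27|D_{ij}|$, and set $u_{ij}=\Pi_{ij}v_i$. In the state $v_i$, the observable $W_{ij}$ is binomial with the success probability in Eq. (B1). For every choice of the axes, therefore,

$$
\|v_i-u_{ij}\|^2\le\exp[-2(0.05)^2m/8]=\mathrm e^{-\gamma m},
$$

which proves Eq. (5).

*Invisibility.* Say that $b$ *blocks* the ordered pair $(i,j)$ if $b_k=a_{jk}$ for more than $0.27|D_{ij}|$ sites $k\in D_{ij}$. Suppose this holds, and let $|s\rangle$ be a basis vector of the setting $b$.

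The projector $\Pi_{ji}$ acts only on $D_{ji}$, which is disjoint from $D_{ij}$. Thus $u_{ji}$ still has the tensor factor $|a_{jk}\rangle$ at every $k\in D_{ij}$. If $\langle u_{ji}|s\rangle\ne0$, then $|s\rangle$ must have this same factor at each site of $D_{ij}$ where $b_k=a_{jk}$. It then lies in the span of eigenvectors of $W_{ij}$ with eigenvalue above $0.27|D_{ij}|$. Hence $\Pi_{ij}|s\rangle=0$ and $\langle s|u_{ij}\rangle=0$.

In all cases $\langle s|u_{ij}\rangle\langle u_{ji}|s\rangle=0$. Taking adjoints, we conclude that $|u_{ij}\rangle\langle u_{ji}|$ is invisible whenever either $(i,j)$ or $(j,i)$ is blocked.

*The union bound.* Define

$$
T_b=\{j:\text{some pair }(i,j)\text{ with }i\ne j\text{ is not blocked by }b\}.
$$

This set has the required invisibility property, and it remains to bound its size. For fixed $b$, each site of $D_{ij}$ matches with probability $1/3$. Since $1/3-0.27>0.05$, we have $\Pr[j\in T_b]\le M\mathrm e^{-\gamma m}$.

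With the sets $F_i$ fixed, the event $j\in T_b$ depends only on the axes of $v_j$. These events are therefore independent for different $j$, and

$$
\Pr[\exists b:|T_b|\ge4000]\le3^m\bigl(M^2\mathrm e^{-\gamma m}\bigr)^{4000}\le\bigl(3\mathrm e^{-5/4}\bigr)^m<1.
$$

Some choice of axes thus works for all settings at once. ∎

## Appendix C: Proof of Lemma 2

The graph state of the five-cycle has stabilizer generators $Z_{k-1}X_kZ_{k+1}$. Each generator has weight 3, each product of two has weight 4, and each product of three or more has at least three factors equal to $X$ or $Y$. All nonidentity stabilizers therefore have weight at least 3.

Call a Pauli operator *compatible* with $b$ if, up to sign, its $k$th factor is $I$ or $b_k$ for every $k$. Through their supports, the compatible stabilizers form a binary linear code of length 5 and distance at least 3. The Hamming balls of radius 1 around its words are disjoint, so the code has at most $32/6$ words. Since its size is a power of 2, it has at most 4.

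Take $2t$ copies of this graph state, with stabilizer group $\{g_z:z\in\mathbb F_2^{10t}\}$. Label the joint eigenbasis so that $g_z|e_y\rangle=(-1)^{y\cdot z}|e_y\rangle$. At most $2^{4t}$ of the $g_z$ are compatible with any setting.

Identify $\mathbb F_2^{10t}$ additively with $\mathbb F_q^2$, and let $H_1,\dots,H_J$ be distinct lines through the origin. There are $q+1\ge J$ such lines. Choose each $\chi_\alpha$ independently and uniformly from the $q$ characters of $H_\alpha$.

The projectors of a setting are linear combinations of its compatible Pauli operators. Hence $B_\alpha$ can be visible only if $\operatorname{Tr}(PB_\alpha)\ne0$ for some compatible $P$. This trace vanishes unless $P=\pm g_z$ for some $z$. Moreover,

$$
\operatorname{Tr}(g_zB_\alpha)=\sum_{y\in H_\alpha}\chi_\alpha(y)(-1)^{y\cdot z}
$$

is nonzero for exactly one choice of $\chi_\alpha$.

In a fixed setting, the $B_\alpha$ are thus visible independently, each with probability at most $2^{4t}/q=2^{-t}$. Since $J\le2^{t/2}$, the probability that some setting sees 32 of them is at most

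$$
3^{10t}(J2^{-t})^{32}\le(3^{10}/2^{16})^t<1.
$$

This proves the lemma. ∎

## Appendix D: Proof of Theorem 3

*The target.* Apply Lemma 2 with $J=M(M-1)$, and Lemma 1 with

$$
m=\Bigl\lceil\frac2\gamma\ln\frac{2Jq}{\zeta}\Bigr\rceil.
$$

The hypothesis of Lemma 1 holds because $2J\ge M^2$. Since $q\le32J^{10}$, the number of qubits besides the label register is $m+10t=\mathcal O(\ln(M/\zeta))$.

For each pair $i<j$, write

$$
|v_i\rangle\langle v_j|-|u_{ij}\rangle\langle u_{ji}|
=|v_i-u_{ij}\rangle\langle v_j|+|u_{ij}\rangle\langle v_j-u_{ji}|. \tag{D1}
$$

Over all pairs, the right-hand sides contain $J$ terms. Index them by $\alpha$, and let $(i_\alpha,j_\alpha)$ be the pair of term $\alpha$. By Eq. (5), after rescaling its two factors, this term has the form $|\xi_\alpha\rangle\langle\xi'_\alpha|$ with

$$
\|\xi_\alpha\|^2=\|\xi'_\alpha\|^2\le\mathrm e^{-\gamma m/2}.
$$

Define

$$
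|\Phi_0\rangle=\sum_{i=1}^M|i\rangle|v_i\rangle,\qquad
|\Phi_y\rangle=\chi_\alpha(y)|i_\alpha\rangle|\xi_\alpha\rangle+|j_\alpha\rangle|\xi'_\alpha\rangle
\quad(y\in H_\alpha\setminus\{0\}),
$$

and put $\Phi_y=0$ for all other $y$. This is unambiguous because the $H_\alpha$ meet only at zero. The faint branches have total weight

$$
\nu:=\sum_{y\ne0}\|\Phi_y\|^2\le2Jq\,\mathrm e^{-\gamma m/2}\le\zeta.
$$

The target is $\sigma=|\phi\rangle\langle\phi|$ with

$$
|\phi\rangle=\frac1{\sqrt{M+\nu}}\sum_y|e_y\rangle|\Phi_y\rangle.
$$

Let $\mathscr D$ apply a uniformly random $g_z$ to the flag register. This Pauli channel removes all coherence between different $y$, so

$$
(M+\nu)\rho_x=\sum_y|e_y\rangle\langle e_y|\otimes U_x|\Phi_y\rangle\langle\Phi_y|U_x^\dagger. \tag{D2}
$$

*Property 1.* Equation (D2) gives

$$
\operatorname{Tr}(\rho_x\sigma)=\frac{\sum_y|\langle\Phi_y|U_x|\Phi_y\rangle|^2}{(M+\nu)^2}.
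$$

In the numerator, the term $y=0$ equals $M^2\bar x^2$, and the others sum to at most $\nu^2$. The fidelity therefore lies between $\bar x^2-2\nu/M$ and $\bar x^2+\nu^2/M^2$. Both are within $\zeta$ of $\bar x^2$.

*Property 2.* Expand Eq. (D2) in the label operators $|i\rangle\langle j|$. The coefficients with $i=j$ do not depend on $x$. For $i<j$, the coefficient is $x_ix_j$ times

$$
\begin{aligned}
&|e_0\rangle\langle e_0|\otimes|v_i\rangle\langle v_j|
+\sum_\alpha\bigl(B_\alpha-|e_0\rangle\langle e_0|\bigr)\otimes|\xi_\alpha\rangle\langle\xi'_\alpha|\\
&\qquad=|e_0\rangle\langle e_0|\otimes|u_{ij}\rangle\langle u_{ji}|
+\sum_\alpha B_\alpha\otimes|\xi_\alpha\rangle\langle\xi'_\alpha|.
\end{aligned} \tag{D3}
$$

Here $\alpha$ runs over the two terms of the pair $(i,j)$, and we have used $\chi_\alpha(0)=1$ and Eq. (D1). The coefficients with $i>j$ are the adjoints.

Fix a setting, and apply the two lemmas to its restrictions to the corresponding registers. The operator in Eq. (D3) is invisible unless $i,j\in T_b$ or one of its two $B_\alpha$ is visible. Tensoring with $|i\rangle\langle j|$ preserves invisibility, whatever the setting on the label register. The outcome distribution therefore involves at most $4000+2\times31\le K$ entries of $x$. ∎

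## Appendix E: Proof of the lower bounds

We consider protocols that receive exact distributions and are required to succeed only when $\epsilon\le\epsilon_\rho\le14\epsilon$.

*Choice of target.* Apply Theorem 3 with $M=\lceil18\Lambda\rceil$ and $\zeta=1/M\le r\epsilon$. Binary labels give a target on at most $C\ln\Lambda$ qubits. Single-excitation labels give a target on at most $C\Lambda$ qubits, for which every $\rho_x$ is produced by Pauli noise. Assume first that $n$ is at least the relevant bound, and put any unused qubits in $|0\rangle$.

*Reduction to testing a coin.* Let the entries of $x$ be independent, each equal to $-1$ with probability $\theta$, where

$$
\theta=\theta_0:=\epsilon\qquad\text{or}\qquad\theta=\theta_1:=(1+8r)\epsilon\le3\epsilon.
$$

Let $\mu$ be the fraction of negative entries. The multiplicative Chernoff bound gives

$$
\Pr[|\mu-\theta|>r\epsilon]\le2\exp\Bigl(-\frac{Mr^2\epsilon^2}{3\theta}\Bigr)\le2\delta^2\le\delta.
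$$

Outside this event, $3\epsilon/4\le\mu\le13\epsilon/4<1/2$. By Theorem 3, the infidelity of $\rho_x$ is within $r\epsilon$ of $G(\mu):=4\mu(1-\mu)$. It thus lies in $[\epsilon,14\epsilon]$, and the promise holds.

Put $\mu_0=(1+r)\epsilon$ and $\mu_1=(1+7r)\epsilon$. Since $G$ increases on $[0,1/2]$, under each hypothesis the output satisfies, with probability at least $1-2\delta$,

$$
\begin{aligned}
\hat\epsilon&\le(1+r)[G(\mu_0)+r\epsilon]&&\text{if }\theta=\theta_0,\\
\hat\epsilon&\ge(1-r)[G(\mu_1)-r\epsilon]&&\text{if }\theta=\theta_1.
\end{aligned}
$$

As $\mu_0+\mu_1\le4\epsilon\le1/5$, the second threshold exceeds the first by at least

$$
24r\epsilon(1-4\epsilon)-16r\epsilon-2r\epsilon>0.
$$

The protocol therefore distinguishes $\theta_0$ from $\theta_1$ with both error probabilities at most $2\delta$.

*Cost of the test.* By property 2 of Theorem 3, a protocol with $N$ settings can be simulated by reading at most $KN$ entries of $x$. However the settings are chosen, each newly read entry is an independent toss of the same coin. We thus obtain a test based on $KN$ independent tosses. The relative entropy per toss is at most the $\chi^2$ divergence,

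$$
\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le76r^2\epsilon.
$$

The Bretagnolle–Huber inequality [15] states that the two error probabilities of any test sum to at least $\frac12\mathrm e^{-D}$, where $D$ is the relative entropy between the hypotheses. Hence $4\delta\ge\frac12\exp(-76KNr^2\epsilon)$. Since $\delta\le1/16$, this gives

$$
N\ge\frac{\ln[1/(8\delta)]}{76Kr^2\epsilon}\ge\frac{\Lambda}{304K}. \tag{E1}
$$

*Smaller systems.* Increasing $r$ or $\delta$ cannot make the task harder. The same is true of increasing $\epsilon$ to $\epsilon'$, even with the promise. Indeed, the state $(1-p)\sigma+p\rho$ with $p=\epsilon/\epsilon'$ has infidelity $p\epsilon_\rho$, and its outcome distributions can be computed from those of $\rho$. It also arises from Pauli noise if $\rho$ does. A protocol at scale $\epsilon$ therefore yields one at scale $\epsilon'$ with the same cost.

If $n$ is too small for the construction above, increase the parameters within the ranges in Eq. (2) until $\Lambda$ drops to $\mathrm e^{n/C}$ for arbitrary noise, or to $n/C$ for Pauli noise. Then apply Eq. (E1). This is possible unless the desired value is below $320\ln16$, the minimum of $\Lambda$. In that case $n$ is bounded, and the trivial bound $N\ge1$ suffices after decreasing $c$. This completes the proofs of Theorems 1 and 2. ∎

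## Appendix F: Proof of Corollary 1

1. A protocol with additive error $\eta$ achieves HPFE with $\epsilon=1/20$ and $r=20\eta$, so Theorem 1 gives the lower bound. The upper bound follows from Eq. (A1) and the median of means.

2. We have $\epsilon_\rho=p\epsilon_\tau$, and the outcome distributions of $\rho$ and $\tau$ determine each other. With exact distributions, the task for $\rho$ at scale $\epsilon$ is therefore equivalent to the task for $\tau$ at scale $\epsilon/p$. The protocols of Appendix A carry over on multiplying the numbers of repetitions by $\lceil p^{-2}\rceil$.

3. Use Theorem 3 with single-excitation labels, $M=\lfloor n/2\rfloor$, and $\zeta=\mathrm e^{-cn}$. For small $c$ and large $n$, the target fits on $n$ qubits. The infidelity is at most $\zeta$ if $x$ has no negative entry, and at least $4(M-1)/M^2-\zeta\ge1/n$ if it has exactly one. Place that entry uniformly at random. Reading $KN$ entries finds it with probability at most $KN/M$, and otherwise the two cases give identical data. Success probability $2/3$ thus requires $N\ge M/(3K)$.

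4. Put one qubit of the hard target in each module and all other qubits in $|0\rangle$. The measurement projectors of a module are combinations of commuting Pauli operators $P\otimes Q$, where $P$ acts on the distinguished qubit. Only terms in which $Q$ is a product of $I$ and $Z$ contribute. These $Q$ commute, so the corresponding $P$ commute as well and all lie in $\{I,b_k\}$ for a single axis $b_k$. The measurement is therefore a classical postprocessing of one Pauli setting on the $n$ distinguished qubits, and Appendix E applies. ∎
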